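# Counting Projections Without Nets: A Simpler Proof of the APEX Bound for Sliced Wasserstein Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The APEX metric of Gallegati et al. compares image embeddings through a Monte Carlo estimate of the Sliced Wasserstein Distance (SWD). Its main theorem gives a sufficient number of random projections, and the proof discretises a manifold containing the data. We show that this discretisation is unnecessary. The theorem as stated, with its constants, follows from one elementary exponential-moment estimate. The original proof also yields a stronger conclusion, in which the same projections serve all pairs of $n$-point clouds. We recover this conclusion without a net, for any bounded set, and replace the geometric term $2nk\log(16AD^2/\xi)$ by $5n$.

## 1 Introduction

Generative models are commonly assessed by embedding real and synthetic images in a feature space and comparing the two resulting point clouds. The SWD [11] suits this task because it reduces the comparison to transport problems on a line. Since only finitely many lines can be sampled, one needs to know how many are enough.

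Gallegati et al. [3, Theorem 1] answer this question for their APEX metric. However, their argument carries two costs. The first is a *geometric hypothesis*: the data must lie on a manifold with controlled covering numbers, which are rarely known. The second is a *discretisation*: the proof fixes a net, controls the rounding error, takes a union bound over all rounded clouds, and tunes the resolution.

This note removes both. Our contributions are the following:

- We prove the theorem as stated in a few lines, with no net, stability estimate, matching formula or cited inequality.
- We prove its simultaneous form from boundedness alone, with a smaller projection count.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 compares the arguments. The proofs are in Appendices A and B.

## 2 Related Work

Work on the Monte Carlo error of the SWD has followed two lines, according to whether the compared distributions are fixed or may vary.

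For a fixed pair, Nadjahi et al. [8, Theorem 6] bound the mean error through the variance of the projected cost. Nietert et al. [9] control this variance by concentration on the sphere. High-probability bounds follow from Hoeffding's inequality [4], which is applied in this way by Tran and Schreuder [13, proof of Lemma 18] and in the first step of [3]. Our Appendix A belongs to this line and uses the classical convexity estimate of Hoeffding and Azuma [1, 4]. The estimate is not new. Our observation is that it already gives the whole of the stated theorem.

For varying clouds, Tanguy et al. [12] prove almost sure uniform convergence and a uniform central limit theorem, with one cloud fixed and the other in a compact set. These results are asymptotic. The covering argument of [3] gives an explicit projection count, and it is the only earlier proof of that simultaneous bound known to us.

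Our Appendix B follows the Rademacher method instead. The general scheme, including the comparison of balanced and independent signs, is that of Bartlett and Mendelson [2]. The contraction principle is found in Ledoux and Talagrand [5]. We adapt the one-sign-at-a-time proof of Meir and Zhang [7], which Maurer [6] extended to vector-valued classes. Where Maurer attaches a sign to every coordinate, we sample a single coordinate.

## 3 The projection bounds

For $\theta\in\mathbb S^{d-1}$, write $\pi_\theta(x)=\langle\theta,x\rangle$, and let $d\theta$ be the uniform probability measure on the sphere. A list $z=(x_1,\dots,x_n,y_1,\dots,y_n)$ of points of $\mathbb R^d$ defines empirical distributions $\mu_n=\frac1n\sum_i\delta_{x_i}$ and $\nu_n=\frac1n\sum_i\delta_{y_i}$. Their **projected cost** is

$$
f_z(\theta)=\mathcal W_2(\pi_{\theta\sharp}\mu_n,\pi_{\theta\sharp}\nu_n)^2,
$$

the least value of $\int|a-b|^2\,d\gamma(a,b)$ over couplings $\gamma$ of the two projections. The **squared SWD** and its **Monte Carlo estimate** are

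$$
SW_2(\mu_n,\nu_n)^2=\int f_z(\theta)\,d\theta,
\qquad
\widehat{SW_2}(\mu_n,\nu_n)^2=\frac1L\sum_{l=1}^Lf_z(\theta_l).
$$

Here $L\ge1$, and the directions $\theta_l$ are uniform and independent of each other and of the samples. We denote the error by

$$
Z_L(z)=\widehat{SW_2}(\mu_n,\nu_n)^2-SW_2(\mu_n,\nu_n)^2 .
$$

### 3.1 Analysis of the projection count

We begin with the main theorem of [3].

**Theorem 1** (Gallegati et al.). *Let $\mathcal M\subseteq\mathbb R^d$ be a bounded $k$-dimensional manifold of diameter $D>0$. Suppose that, for some $A\ge1$ and all $0<\epsilon\le D$, it has a Euclidean $\epsilon$-net of at most $(AD/\epsilon)^k$ of its points. Let $z$ consist of $n$ samples from each of two distributions supported on $\mathcal M$. If $\xi>0$, $0<\delta<1$ and*

$$
L\ge\frac{2D^4}{\xi^2}\left[2nk\log\frac{16AD^2}{\xi}+\log\frac2\delta\right],\tag{1}
$$

*then $|Z_L(z)|\le\xi$ with probability at least $1-\delta$.*

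Appendix A contains the proof. Although the statement concerns one pair of clouds, the proof in [3] controls all pairs at once, and the authors interpret the theorem in that sense. The next result covers this stronger reading.

**Theorem 2.** *Let $\mathcal M\subseteq\mathbb R^d$ be any set of finite diameter $D>0$. If $\xi>0$, $0<\delta<1$ and*

$$
L\ge\frac{2D^4}{\xi^2}\left[5n+\log\frac2\delta\right],\tag{2}
$$

*then $\sup_{z\in\mathcal M^{2n}}|Z_L(z)|\le\xi$ with probability at least $1-\delta$.*

Appendix B contains the proof. By Remarks 1 and 2 in Appendix A, the conclusion is automatic when $\xi\ge D^2$, and (1) implies (2) when $\xi<D^2$. Hence Theorem 1 holds simultaneously for all $z\in\mathcal M^{2n}$, over its entire range of parameters.

## 4 Results and Discussion

**Comparison of the arguments.** Each bound has the form $L\ge 2D^4\xi^{-2}\,[K+\log(2/\delta)]$.

| Proof | Clouds | Hypothesis | $K$ | Cited inequality |
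|---|---|---|---|---|
| [3] | all pairs | diameter and covering numbers | $2nk\log(16AD^2/\xi)$ | Hoeffding |
| Appendix A | one pair | diameter | $0$ | none |
| Appendix B | all pairs | diameter | $5n$ | McDiarmid |

**Role of the geometry.** Neither the intrinsic dimension $k$ nor the constant $A$ is needed. The net is avoided by comparing the error with a random linear functional, whose expected supremum is controlled by the diameter. For normalised embeddings a bound on $D$ is known, so (2) can be evaluated numerically.

**Limitations.** The simplification is greatest for the theorem as stated, where it consists in recognising that a classical fixed-pair estimate suffices. For the simultaneous form, we remove a hypothesis and the discretisation, but we use McDiarmid's inequality in place of Hoeffding's and add a short argument with random signs. We do not claim that the dependence on $n$ in (2) is optimal.

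## 5 Conclusions

The APEX projection bound is a consequence of boundedness alone, both for one comparison and for all comparisons at once. A natural next question is whether the simultaneous count can also be made independent of $n$.

## A Proof of Theorem 1

We must show that (1) implies $\mathbb P(|Z_L(z)|>\xi)\le\delta$. Two remarks record what we use from the hypotheses.

**Remark 1** (Boundedness). Projections of two points of $\mathcal M$ differ by at most $D$, so $0\le f_z\le D^2$. Thus $|Z_L(z)|\le D^2$ for every $z$, and only $\xi<D^2$ needs attention.

**Remark 2** (Size of the geometric term). We have $k\ge1$, since one-point nets at every scale would force $D=0$. For $\xi<D^2$ it follows that

$$
2nk\log(16AD^2/\xi)>2n\log16>5n.
$$

*Proof.* Condition on the samples and put $\eta=\xi/D^2<1$. By (1) and Remark 2, $L\eta^2\ge2\log(2/\delta)$. The variables

$$
w_l=D^{-2}\Big(f_z(\theta_l)-\int f_z\,d\theta\Big)
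$$

are independent, have mean zero and lie in $[-1,1]$. Convexity gives $e^{\pm\eta w_l}\le\cosh\eta\pm w_l\sinh\eta$, so $\mathbb E e^{\pm\eta w_l}\le\cosh\eta\le e^{\eta^2/2}$. By Markov's inequality,

$$
\mathbb P\big(|Z_L(z)|>\xi\big)
=\mathbb P\Big(\Big|\sum_{l=1}^L w_l\Big|>L\eta\Big)
\le2e^{-L\eta^2}e^{L\eta^2/2}\le\delta.\qquad\blacksquare
$$

## B Proof of Theorem 2

We must show that (2) implies $\mathbb P(\sup_z|Z_L(z)|>\xi)\le\delta$, where $z$ ranges over $\mathcal M^{2n}$.

**Remark 3** (Standard facts). We use two published results. First, optimal transport between two uniform $n$-point distributions is attained by a permutation [10, Proposition 2.1]:

$$
f_z(\theta)=\min_{\sigma\in S_n}\frac1n\sum_{i=1}^n\langle\theta,x_i-y_{\sigma(i)}\rangle^2 .
$$

Second, let $G$ be a function of $L$ independent variables that changes by at most $1$ when any one variable is changed. McDiarmid's inequality [14] states that $\mathbb P(G>\mathbb EG+r)\le e^{-2r^2/L}$ for $r>0$.

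**Remark 4** (Normalisation). Dividing the points by $D$ and the tolerance by $D^2$, we may assume $D=1$. Then $\mathcal M^{2n}\subseteq\mathbb R^{2nd}$ has diameter $\sqrt{2n}$. All functions below are continuous in $z$, so their suprema can be taken over a countable dense set and are measurable.

*Proof.* For a function $g$ on the sphere, write $R(g)=\sum_{l=1}^L\big(g(\theta_l)-\int g\,d\theta\big)$, so that $R(f_z)=LZ_L(z)$. We (i) separate a quadratic form from the cost, (ii) compare the remainder with a linear functional, and (iii) pass from expectation to probability.

**Step (i).** Centre each cloud at its mean, setting $u_i=x_i-\bar x$ and $u_{n+i}=y_i-\bar y$. Put $a_i=\langle\theta,u_i\rangle$ and $b_i=\langle\theta,u_{n+i}\rangle$ for $i\le n$. Expanding the squares gives $f_z=q_z-c_z$, where

$$
q_z(\theta)=\frac1{n^2}\sum_{i,j}\langle\theta,x_i-y_j\rangle^2,
\qquad
c_z(\theta)=\frac2n\max_\sigma\sum_i a_ib_{\sigma(i)} .
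$$

Since $q_z$ is the average cost of all permutations, $0\le f_z\le q_z\le1$. Hence $0\le c_z\le1$.

Let $S=\sum_{l=1}^L(\theta_l\theta_l^\top-\mathbb E\,\theta_l\theta_l^\top)$. Independence gives $\mathbb E\|S\|_F^2\le L$ for the Frobenius norm. As $R(q_z)$ is an average of terms $v^\top Sv$ with $\|v\|\le1$,

$$
\mathbb E\sup_z|R(q_z)|\le\mathbb E\|S\|_F\le\sqrt L.\tag{3}
$$

For a second list $z'$ and any permutation $\sigma$,

$$
\sum_i\big(a_ib_{\sigma(i)}-a'_ib'_{\sigma(i)}\big)
=\sum_i(a_i-a'_i)\,b_{\sigma(i)}+\sum_i\big(b_{\sigma(i)}-b'_{\sigma(i)}\big)\,a'_i .
$$

In each sum on the right, the first factors add up to zero and the second factors lie in an interval of length $1$. We may therefore shift the second factors into $[-\frac12,\frac12]$ without changing the sum. Consequently, with $I$ uniform on $\{1,\dots,2n\}$,

$$
c_z(\theta)-c_{z'}(\theta)\le\frac1n\sum_{i=1}^{2n}|\langle\theta,u_i-u'_i\rangle|
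=2\,\mathbb E_I|\langle\theta,u_I-u'_I\rangle|.\tag{4}
$$

**Step (ii).** Draw further independent uniform directions $\theta_{L+1},\dots,\theta_{2L}$. Call $s\in\{\pm1\}^{2L}$ balanced if its entries sum to zero. For any balanced $s$ and either sign, Jensen's inequality and exchangeability give

$$
\mathbb E\sup_z\pm R(c_z)
\le\mathbb E\sup_z\pm\sum_{l=1}^L\big(c_z(\theta_l)-c_z(\theta_{L+l})\big)
=\mathbb E\sup_z\sum_{j=1}^{2L}s_jc_z(\theta_j).
$$

Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_{2L}$, independent of the directions, and let $T$ be their sum. Flipping $|T|/2$ of the majority signs produces a balanced $s$. Since $0\le c_z\le1$, the flips raise $\sum_j\varepsilon_jc_z(\theta_j)$ by at most $\max(-T,0)$, whose mean is $\frac12\mathbb E|T|\le\sqrt{L/2}$. Thus

$$
\mathbb E\sup_z\pm R(c_z)\le\sqrt{L/2}+\mathbb E\sup_z\sum_{j=1}^{2L}\varepsilon_jc_z(\theta_j).\tag{5}
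$$

We now make the terms linear, one at a time. Fix $\theta$ and a bounded function $\Phi$, and let $\varepsilon$ be a uniform sign independent of $I$. By (4),

$$
\begin{aligned}
\mathbb E_\varepsilon\sup_z\big[\Phi(z)+\varepsilon c_z(\theta)\big]
&=\tfrac12\sup_{z,z'}\big[\Phi(z)+\Phi(z')+c_z(\theta)-c_{z'}(\theta)\big]\\
&\le\tfrac12\,\mathbb E_I\sup_{z,z'}\big[\Phi(z)+\Phi(z')+2|\langle\theta,u_I-u'_I\rangle|\big]\\
&=\mathbb E_{I,\varepsilon}\sup_z\big[\Phi(z)+2\varepsilon\langle\theta,u_I\rangle\big].
\end{aligned}
$$

The last equality holds because exchanging $z$ and $z'$ lets us drop the absolute value. Apply this for $j=1,\dots,2L$ in turn, each time with a fresh index $I_j$, conditioning on the remaining variables and taking $\Phi$ to be the sum of the other terms. We obtain

$$
\mathbb E\sup_z\sum_{j=1}^{2L}\varepsilon_jc_z(\theta_j)
\le2\,\mathbb E\sup_z\sum_{j=1}^{2L}\varepsilon_j\langle\theta_j,u_{I_j}\rangle .
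$$

Each map $z\mapsto\langle\theta_j,u_{I_j}\rangle$ is linear, with squared norm $(1-\frac1n)^2+\frac{n-1}{n^2}=1-\frac1n$. The last sum is therefore $\langle W,z\rangle$ for a symmetric random vector $W$ with $\mathbb E\|W\|^2=2L(1-\frac1n)$. By symmetry and Remark 4,

$$
2\,\mathbb E\sup_z\langle W,z\rangle
=\mathbb E\sup_{z,z'}\langle W,z-z'\rangle
\le\sqrt{2n}\;\mathbb E\|W\|\le2\sqrt{(n-1)L}.\tag{6}
$$

**Step (iii).** Let $G_\pm=\sup_z\pm R(f_z)$. Combining (3), (5) and (6) with the Cauchy–Schwarz inequality,

$$
\mathbb EG_\pm\le\Big(1+\tfrac1{\sqrt2}+2\sqrt{n-1}\Big)\sqrt L\le\sqrt{7nL},
$$

because $(1+1/\sqrt2)^2+4<7$. As $0\le f_z\le1$, changing one direction changes $G_\pm$ by at most $1$. Put $t=\log(2/\delta)$ and apply McDiarmid's inequality to $G_+$ and $G_-$ with $r=\sqrt{Lt/2}$. With probability at least $1-\delta$,

$$
\sup_z|Z_L(z)|\le\frac{\sqrt{7n}+\sqrt{t/2}}{\sqrt L}
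\le\sqrt{\Big(\frac7{10}+\frac14\Big)\frac{10n+2t}{L}}\le\xi,
$$

by the Cauchy–Schwarz inequality and (2). $\blacksquare$
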